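\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\fR}{\mathfrak R}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title[Exact cost of privacy in $\beta$-models]{Exact privacy--utility trade-offs for parameter estimation in higher-order $\beta$-models}
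\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sensitive relational data are often reduced to node degrees, which are sufficient in the $r$-uniform hypergraph $\beta$-model. Mandal and Nandy recently studied the rate at which this model can be estimated under edge differential privacy. We determine the minimax risk together with its leading constant. Let $I\asymp n^{r-1}$ be the worst-case Fisher information per node. In both their local and their central model, the risk is asymptotic to $1/I+2r^2/(\eps I)^2$ whenever $\eps I\to\infty$ and $\delta=o(\eps)$. This removes the logarithmic factors and existence assumptions from their upper bounds, and shows that their local lower bound cannot hold as stated. We then show that the degrees are no longer sufficient under privacy. When the privacy term dominates, and up to logarithmic margins in the range of $\eps$, a curator who holds the hypergraph has exact constant $\kappa_r$ in place of $2r^2$. Here $\kappa_r$ solves a variational problem and lies between $\pi r/2$ and $\pi(r+1)/2$. The cost of privacy is thus quadratic in the order of interaction for degree data, and linear for network data.
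\end{abstract}

\maketitle

\section{Introduction}
A record of who took part in a meeting, a transaction or an email exchange can be sensitive even when names are removed. Edge differential privacy \cite{DMNS,NRS} limits what a published analysis reveals about any one such interaction. Its price is a loss of accuracy, and a data holder choosing between protocols needs to know the size of that loss.

Two choices arise. The first is whether to trust a curator or to have each participant add noise. The second is whether to keep the interactions or only the number in which each participant appears. Rates of convergence with unspecified constants turn out not to distinguish these options. We compare them by computing the constants.

\subsection{Statistical model and problem formulation}
Fix $r\ge2$ and $M>0$, and let $n>r$. Write $\cE=\binom{[n]}r$ and $\sigma(t)=e^t/(1+e^t)$, and define $B:\R^n\to\R^{\cE}$ by $(Bz)_e=\sum_{i\in e}z_i$. In the $r$-uniform $\beta$-model \cite{CDS,Stasi}, a hypergraph $G=(X_e)_{e\in\cE}$ has independent entries
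\[
X_e\sim\mathrm{Bernoulli}(p_e),\qquad p_e=\sigma((B\beta)_e),\qquad \beta\in\Theta_M:=[-M,M]^n .
\]
The degree sequence $d=B^\top X$ is sufficient for $\beta$. Put
\[
N=\binom{n-1}{r-1},\qquad v=\sigma'(rM),\qquad I=Nv .
\]
Then $I$ is the smallest Fisher information for one coordinate over $\Theta_M$.

Mandal and Nandy \cite{MN} study the risk $n^{-1}\E\|\wh\beta-\beta\|_2^2$ of private estimators. In the local model they state a lower bound of order $1/(\eps^2N)$ and an upper bound larger by $\log n$. In the central model their lower and upper bounds have orders
\[
\frac1N+\frac1{\eps^2N^2}\qquad\text{and}\qquad \frac1N+\frac{\log n\,\log(1/\delta)}{\eps^2N^2}.
\]
Both upper bounds assume that a likelihood maximizer exists in $\Theta_M$, and all constants depend on $r$ and $M$ in an unspecified way. We ask two questions.
\begin{enumerate}
\item What is the exact risk of the best private procedure based on degrees, and how much does a trusted curator reduce it?
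\item Can a curator who holds the hyperedges do better, and by exactly how much?
\end{enumerate}

\subsection{Privacy Framework}
\begin{definition}[Edge differential privacy]
Two laws $P,P'$ are $(\eps,\delta)$-\emph{close} if $P(A)\le e^\eps P'(A)+\delta$ and $P'(A)\le e^\eps P(A)+\delta$ for all events $A$. Two hypergraphs are \emph{neighbors} if they differ in one hyperedge. A mechanism is $(\eps,\delta)$-\emph{private} if its output laws on any two neighbors are $(\eps,\delta)$-close.
\end{definition}
We consider three nested classes of estimators, all taking values in $\Theta_M$.
\begin{enumerate}
\item \textbf{Local privacy, $\mathcal R^\loc$.} Each node independently randomizes its own degree. The vector of reports is $(\eps,\delta)$-private, and the estimator is computed from it.
\item \textbf{Central privacy with degrees, $\mathcal R^\cen$.} The estimator is an $(\eps,\delta)$-private randomized function of $d$.
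\item \textbf{Central privacy with the network, $\mathcal R^\net$.} The estimator is any $(\eps,\delta)$-private randomized function of $G$.
\end{enumerate}
The first class, with $\delta=0$, and the second are those of Theorems 2.1 and 2.2 of \cite{MN}.

\subsection{Major Contributions}
\begin{enumerate}
\item \textbf{Exact risk for degree data.} The local and central minimax risks are both asymptotic to $1/I+2r^2/(\eps I)^2$ (Theorem~\ref{thm:deg}). Under pure privacy this covers every $\eps$ for which consistent estimation is possible. Discrete Laplace noise followed by a convex program attains the bound. We also give finite-sample rates for all $(\eps,\delta)$, with no logarithmic gap (Theorem~\ref{thm:rate}).
\item \textbf{Exact risk for network data of every order.} When $\log^2n/N\ll\eps\ll(N\log n)^{-1/2}$, the risk over $\mathcal R^\net$ is asymptotic to $\kappa_r/(\eps I)^2$, where $\kappa_r=\pi r/2+O(1)$ (Theorem~\ref{thm:net}). Reducing to the sufficient statistic therefore multiplies the risk by a factor that grows like $4r/\pi$.
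\item \textbf{A transition between the constants.} The advantage of network data disappears, even within the privacy term, when $\eps$ is a large multiple of $N^{-1/2}$ (Theorem~\ref{thm:trans}).
\end{enumerate}

\subsection{Related Work}
Non-private estimation in $\beta$-models is treated in \cite{CDS,Stasi,NB}. The discrete Laplace release of degrees that we use is due to Karwa and Slavkovi\'c \cite{KS}. For graphs and moderate $\eps$, they obtain the same limit law as without privacy. Yan \cite{Yan} found, in a directed model, that larger noise adds a term to the asymptotic variance. Chang et al.\ \cite{Chang} analyze randomized response on the edges. These papers concern particular mechanisms. The closest minimax results are those of \cite{MN} and, for pairwise comparisons, \cite{CWZ,CCW}. They concern rates and do not identify constants.

Laplace-type noise is known to be optimal for one count \cite{GRS} and for identity queries under an $\ell_1$ privacy constraint \cite{KHP}. For product distributions under pure privacy, the raw sample is known to allow better rates than its sum; compare \cite{HT} with \cite{BKSW}.

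Our lower bounds build on the score attack \cite{CWZ} and on the integration by parts behind the van Trees inequality \cite{GL}. We apply these to nonlinear functions of the whole error vector, and combine them with switchings of the kind used in graph enumeration \cite{MW}. Our central mechanism builds on the exponential and $K$-norm mechanisms \cite{MT,HT}, Lipschitz extensions \cite{KNRS}, and propose--test--release \cite{DL}. The last was combined with exponential mechanisms in \cite{BGSUZ,LKO}. On noiseless data our score is a smoothed form of Jaeckel's rank dispersion \cite{Jaeckel}.

\subsection{Notation and paper organization}
Let $v_e=p_e(1-p_e)$, $W_e=X_e-p_e$, $S=B^\top W$ and $\Sigma=B^\top\mathrm{diag}(v_e)B$. Thus $S$ is the score and $\Sigma$ is the Fisher information. Put $N_2=\binom{n-2}{r-2}$ and $N'=N-N_2=N(n-r)/(n-1)$, so that
\begin{equation}\label{eq:BB}
B^\top B=N'\,\mathrm{Id}+N_2\one\one^\top,\qquad N'+nN_2=rN,\qquad N'\ge N/r .
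\end{equation}
We write $\one_A$ for an indicator vector, $\circ$ for the entrywise product, $\partial_u$ for a directional derivative, and $\mu(f)=\int f\,d\mu$. The variables $U_1,U_2,\ldots$ are independent and uniform on $[0,1]$. The standard normal distribution function and density are $\Phi$ and $\phi$. Limits are taken as $n\to\infty$ with $r,M$ fixed, while $\eps$ and $\delta$ may depend on $n$. We write $a\sim b$ if $a/b\to1$, and $a\ll b$ if $a/b\to0$.

Section~\ref{sec:trade} states the minimax results. Sections~\ref{sec:local} and~\ref{sec:central} describe the procedures that attain them, and Section~\ref{sec:disc} lists what remains open. The appendices contain the proofs.

\section{Privacy--Utility Trade-offs}\label{sec:trade}
For $\bullet\in\{\loc,\cen,\net\}$, let
\[
\fR^\bullet=\inf_{\wh\beta\in\mathcal R^\bullet}\ \sup_{\beta\in\Theta_M}\frac1n\E\|\wh\beta-\beta\|_2^2,
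\qquad\text{and put}\qquad
\varrho=\frac1N+\frac1{(\eps+\delta)^2N^2}.
\]
Clearly $\fR^\net\le\fR^\cen\le\fR^\loc$. The three risks have the same rate.

\begin{theorem}\label{thm:rate}
There are $c,C>0$, depending only on $r$ and $M$, such that for all $n>r$, $\eps\ge0$ and $\delta\in[0,1]$ with $\eps+\delta>0$,
\[
c\min\{1,\varrho\}\le\fR^\net\le\fR^\loc\le C\min\{1,\varrho\}.
\]
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{MN} states that $\fR^\loc\ge c_0/(\eps^2n^{r-1})$ for $\delta=0$, with $c_0$ independent of $\eps\le\eps_0$. This is false. At $\eps=N^{-1/2}$ it gives a constant, whereas $\fR^\loc=O(1/N)$. The proof there uses the contraction inequality of \cite[Theorem 1]{DJW}, which requires a bounded likelihood ratio between every pair of inputs. The definition of $\mathcal R^\loc$ bounds this ratio only between neighbors.
\end{remark}

For the exact constants we assume
\begin{equation}\label{eq:regime}
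\eps N\to\infty,\qquad \delta=o(\eps).
\end{equation}
The second condition is also used in the proof of the central lower bound in \cite{MN}. Given it, Theorem~\ref{thm:rate} shows that the first is necessary for consistency.

\subsection{Exact risk for degree data}
\begin{theorem}\label{thm:deg}
Under \eqref{eq:regime},
\[
\fR^\loc\sim\fR^\cen\sim\frac1I+\frac{2r^2}{\eps^2I^2}.
\]
\end{theorem}
The theorem includes the range $\eps\asymp N^{-1/2}$, where the two terms are comparable. To first order, nothing is gained from a curator who sees the degrees, from correlated or data-dependent noise, or from allowing $\delta=o(\eps)$.

\subsection{Exact risk for network data}
For a measurable $J\ge0$ on $(0,1)$, define
\[
\cV(J)=\int_0^1\!\!\int_0^1\frac{\min(p,q)-pq}{J(p)J(q)}\,dp\,dq\in(0,\infty].
\]
By Hoeffding's covariance identity, $\cV(J)$ is the variance of a law whose quantile function has derivative $1/J$. A \emph{kernel} is a symmetric measurable function $\ell:[0,1]^r\to[-1,1]$ with integral zero. Set
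\begin{equation}\label{eq:kappa}
J_\ell(p)=\E\big[\ell(U_1,\ldots,U_r)\one\{U_1>p\}\big],\qquad
\kappa_r=\inf\{\cV(J_\ell):\ \ell\text{ a kernel},\ J_\ell\ge0\}.
\end{equation}

\begin{theorem}\label{thm:net}
Under \eqref{eq:regime},
\[
\fR^\net\ge(1-o(1))\Big(\frac1I+\frac{\kappa_r}{\eps^2I^2}\Big).
\]
The two sides are asymptotically equal if $\eps\gg N^{-1/2}$, and also if
\begin{equation}\label{eq:strong}
\frac{\log^2n}{N}\ll\eps\ll\frac1{\sqrt{N\log n}}.
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:kappa}
For every $r\ge2$, we have $\pi r/2\le\kappa_r\le\pi(r+1)/2<2r^2$. Moreover, $\kappa_2=\pi^2/3$.
\end{proposition}

For $\eps=N^{-\alpha}$, Theorem~\ref{thm:net} gives the exact risk for every $\alpha\in[0,1)$ except $1/2$. The next result shows that the formula does fail at that exponent.

\begin{theorem}\label{thm:trans}
Let $\eps=\sqrt{\lambda/I}$ and $\delta=o(\eps)$. Then
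\[
\lim_{\lambda\to\infty}\ \limsup_{n\to\infty}\Big|\eps^2I^2\Big(\fR^\net-\frac1I\Big)-2r^2\Big|=0 .
\]
\end{theorem}

\section{Locally Private Estimation via Constrained Likelihood}\label{sec:local}
As in \cite{KS,MN}, node $i$ reports $\wt d_i=d_i+Y_i$. The $Y_i$ are independent, with $\Pp(Y_i=k)\propto e^{-(\eps+\delta)|k|/r}$ for $k\in\mathbb Z$. We maximize the likelihood over the parameter space, with no penalty:
\begin{equation}\label{eq:mle}
\wh\beta^\loc=\operatorname*{argmax}_{\gamma\in\Theta_M}\Big\{\langle\wt d,\gamma\rangle-\sum_{e\in\cE}\log\big(1+e^{(B\gamma)_e}\big)\Big\}.
\end{equation}
The objective is smooth and strongly concave on the box. Hence the maximizer exists and is unique for every $\wt d$, and it can be approximated in polynomial time.

\begin{theorem}\label{thm:local}
The estimator $\wh\beta^\loc$ belongs to $\mathcal R^\loc$. There is $C=C(r,M)$ such that for all $n>r$ and $\beta\in\Theta_M$,
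\[
\frac1n\E\|\wh\beta^\loc-\beta\|_2^2\le\frac1{N'v}+\frac{2r^2}{(\eps+\delta)^2(N'v)^2}+C\varrho^{3/2}.
\]
Also $\max_i\E(\wh\beta_i^\loc-\beta_i)^4\le C\varrho^2$, and $\|\wh\beta^\loc-\beta\|_\infty\le C\sqrt\varrho\,\log n$ with probability at least $1-4/n$.
\end{theorem}

\section{Rank-Based Estimation under Central Differential Privacy}\label{sec:central}
With Laplace noise, the privacy loss of a hyperedge is a sum of $r$ independent terms $\pm\eps/r$. It is typically of order $\eps/\sqrt r$, so most of the budget is unused. We aim instead for a loss of $\eps\ell(u_1,\ldots,u_r)$, where the $u_i$ are the normalized ranks of the errors at the nodes of the hyperedge. An exponential mechanism can produce this pattern, but its usual analysis spends half the budget on the normalizing constant, which would multiply the risk by four. The construction below avoids that loss.

Fix $\eta\in(0,1)$ and put $\eps_1=\eps/(1+6\eta)$. The other tuning constants are $\tau,R,L\ge1$ and $t_1\in(0,1)$. None of these five constants depends on $n$.

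Choose a kernel $\ell^\circ$ that is constant on the cells of the uniform grid with $K^r$ cells, and for which $J:=J_{\ell^\circ}$ is concave and $\cV(J)\le\kappa_r+\eta$. Appendix~\ref{app:prelim} shows that one exists. Let $h_e=\ell^\circ((i/n)_{i\in e})$, with average $\bar h$ over $\cE$. Let $\cO\subset[-1,1]^\cE$ be the orbit of $(h-\bar h\one)/(1+|\bar h|)$ under permutations of the nodes. Then $|\cO|\le K^n$, and the entries of each $\ell\in\cO$ sum to zero. For $x\in\R^\cE$, define
\[
H(x)=\frac1\tau\log\sum_{\ell\in\cO}e^{\tau\langle\ell,x\rangle},\qquad
\Lambda(x)=\log\int_{\one^\perp}e^{-H(x-By/N)}\,dy ,
\]
where $\one^\perp=\{y\in\R^n:\sum_iy_i=0\}$. Call $x$ \emph{balanced} if $\|\nabla\Lambda(x)\|_\infty\le\eta$. Finally, let
\begin{gather*}
\mathcal C=[-1,1]^\cE\cap\eta^{-1}\mathrm{conv}(\pm\cO\cup\{\pm\one\}),\qquad \|x\|_*=\max_{g\in\mathcal C}\langle g,x\rangle,\\
\Lambda^*(x)=\sup_{x'}\{\Lambda(x')-\eta\|x-x'\|_*\}.
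\end{gather*}
We also use a map $\Psi:\R^\cE\to\R^\cE$, defined in \eqref{eq:Psi} from $\eta,L,t_1$. It shrinks the residuals around any pair of nodes where they are unusually large.

The estimator is computed in four steps.
\begin{enumerate}
\item Compute a pilot $\wt\beta$ from \eqref{eq:mle} with privacy parameters $(\eta\eps_1,0)$. Let $\wt p_e,\wt v_e$ be the values of $p_e,v_e$ at $\wt\beta$, and set $x_e(G)=\eps_1(v/\wt v_e)(X_e-\wt p_e)$.
\item Release $\wh m=n^{-1}(\sum_ex_e(G)+Y)$, where $Y$ is Laplace with scale $1/\eta$.
\item With the pilot held fixed, let $k(G)$ be the Hamming distance from $G$ to the set of $G'$ for which $\Psi(x(G'))$ is not balanced, capped at $\lceil L/\eps_1\rceil$. Put $\theta=\sigma(\eta\eps_1(k(G)-1))$ and $\bar x=\Psi(x(G))$. Draw $y\in\one^\perp$ from the sub-probability density
\begin{equation}\label{eq:density}
\theta\exp\{-H(\bar x-By/N)-\Lambda^*(\bar x)\}.
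\end{equation}
With the remaining probability the draw fails, and we set $y=0$.
\item Let $\wh\beta^\net$ be the projection onto $\Theta_M$ of $\wt\beta+(\eps_1I)^{-1}\mathrm{clip}_R(y+\wh m\one)$. Here $\mathrm{clip}_R$ truncates each coordinate to $[-R,R]$.
\end{enumerate}

\begin{theorem}\label{thm:priv}
Fix the tuning constants. For all sufficiently large $n$ and sufficiently small $\eps$, the estimator $\wh\beta^\net$ is $(\eps,0)$-private.
\end{theorem}

\begin{theorem}\label{thm:util}
For every $\eta\in(0,1)$, the other constants can be chosen so that, under \eqref{eq:strong},
\[
\sup_{\beta\in\Theta_M}\frac1n\E\|\wh\beta^\net-\beta\|_2^2\le\frac{(1+6\eta)^2(\kappa_r+7\eta)+o(1)}{\eps^2I^2}.
\]
\end{theorem}
Two facts drive the proof. First, $\Lambda$ is concave, so it agrees with the slowly varying function $\Lambda^*$ at every balanced point. Second, at a typical hypergraph all coordinates of $\nabla\Lambda$ are nearly equal. They sum to zero, so they are all small.

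\section{Discussion and future directions}\label{sec:disc}
Trusting a curator with the degrees does not improve the leading term of the risk. Under strong privacy, trusting a curator with the hyperedges improves it by the factor $2r^2/\kappa_r$. This factor is about $2.4$ for graphs and grows linearly in $r$.

We have not determined the exact value of $\fR^\net$ when $\eps\asymp N^{-1/2}$, or in the logarithmic margins left by \eqref{eq:strong}. There, Theorems~\ref{thm:deg} and~\ref{thm:net} locate it within the factor $2r^2/\kappa_r$. When $\delta$ is not $o(\eps)$, we give only the rate. Finally, the mechanism of Section~\ref{sec:central} involves exponentially large sums, and we do not know whether $\kappa_r$ can be attained in polynomial time.

\appendix

\section{Proofs of results in Section~\ref{sec:trade}}
The upper bounds in Theorems~\ref{thm:rate}, \ref{thm:deg} and~\ref{thm:trans} follow from Theorem~\ref{thm:local} and the trivial bound $4M^2$. So does the upper bound in Theorem~\ref{thm:net} when $\eps\gg N^{-1/2}$. Under \eqref{eq:strong}, it follows from Theorems~\ref{thm:priv} and~\ref{thm:util} by letting $\eta\downarrow0$. This appendix proves the lower bounds and Proposition~\ref{prop:kappa}.

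\subsection{Proof of Theorem~\ref{thm:rate}}
We use Assouad's method with a coupling, as in \cite{ASZ,MN}. Consider $\beta\in\{\pm t\}^n$, where
\[
t=\min\big\{M,\ \max\{N^{-1/2},((\eps+\delta)N)^{-1}\}\big\}.
\]
Flipping one sign changes $N$ logits by $2t$. The two laws of $G$ have Kullback--Leibler divergence at most $Nt^2/2$, and hence total variation distance at most $t\sqrt N/2$. They can also be coupled to differ in at most $Nt/2$ hyperedges on average. Laws that are $(\eps,\delta)$-close are within $1-e^{-\eps}+\delta\le\eps+\delta$ in total variation. So the two laws of $\wh\beta$ are within
\[
\min\{t\sqrt N/2,\ (\eps+\delta)Nt/2\}\le1/2 .
\]
Under the uniform prior, each sign is therefore misidentified with probability at least $1/4$. The risk is at least $t^2/4$.\qed

\subsection{A common reduction}
Assume \eqref{eq:regime}, and let $w=\varrho^{1/4}\to0$. Give the $\beta_i$ independent priors with density
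\[
\varpi(t)=w^{-1}\cos^2\big(\pi(t-M+w)/(2w)\big),\qquad t\in[M-2w,M].
\]
Its Fisher information is $\pi^2/w^2$. On its support,
\[
p_e=\sigma(rM)+O(w),\quad v_e=v+O(w),\quad \Sigma_{ii}=I(1+O(w)),\quad \Sigma_{ij}=O(N/n)\ \ (i\ne j).
\]
Expectations now include the prior. If $\psi(G,\wh\beta,\beta)$ is bounded and has bounded continuous derivatives in $\beta$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\psi S_i]=-\E[\partial_{\beta_i}\psi]-\E[\psi\cdot(\varpi'/\varpi)(\beta_i)].
\end{equation}
By Theorem~\ref{thm:rate}, it suffices to consider estimators with Bayes risk $\bar R=O(\varrho)$. Taking $\psi=\wh\beta_i-\beta_i$ gives $n^{-1}\E\langle\wh\beta-\beta,S\rangle=1+O(\sqrt{\bar R}/w)=1+O(w)$. Define
\[
Z=\eps\{I(\wh\beta-\beta)-S\}.
\]
Expanding $\|Z\|_2^2$ yields
\begin{equation}\label{eq:split}
\bar R=\frac{1+O(w)}I+\frac{n^{-1}\E\|Z\|_2^2}{\eps^2I^2}.
\end{equation}
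Along a subsequence on which $\eps$ stays bounded below, \eqref{eq:split} already gives the claimed lower bounds. We may thus assume $\eps\to0$, and it remains to bound $n^{-1}\E\|Z\|_2^2$ from below.

Call a family of $C^2$ functions $\varphi:\R^n\to\R$ \emph{regular} if $|\varphi|$, $\|\nabla\varphi\|_1$ and all $|\partial_i\partial_j\varphi|$ are bounded by a constant independent of $n$.

\begin{lemma}\label{lem:test}
The following hold uniformly over a regular family and over all indices.
\begin{enumerate}
\item[(a)] $\E[\varphi(Z)S_i]=o(\eps N)$.
\item[(b)] If $\wh\beta\in\mathcal R^\net$, then $\big|\E\,\partial_{\one_e}\varphi(Z)+(\eps v)^{-1}\E[\varphi(Z)W_e]\big|\le\E|\varphi(Z)|+o(1)$.
\item[(c)] If $\wh\beta\in\mathcal R^\cen$ and $e\cap e'=\emptyset$, then $|\E\,\partial_{\one_e-\one_{e'}}\varphi(Z)|\le2\E|\varphi(Z)|+o(1)$.
\end{enumerate}
\end{lemma}

Let $\mathcal A$ be the set of bounded $C^3$ functions $a:\R\to\R$ with three bounded derivatives and $\inf a>0$. For a probability measure $\mu$, put $\rho_a(\mu)=\mu(a')/\mu(a)$.

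\begin{lemma}\label{lem:laplace}
For every $\kappa<2r^2$, there are $\zeta>0$ and finitely many pairs $(a,b)\in\mathcal A^2$ with the following property. Every random probability measure $\mu$ with $\E\int t^2d\mu\le\kappa$ satisfies
\[
\sum_{(a,b)}\E\big(r\rho_a(\mu)-r\rho_b(\mu)-2\big)_+^4\ge\zeta .
\]
\end{lemma}
We write $\mu_z$ for the empirical measure of the coordinates of $z\in\R^n$.

\subsection{Proof of Theorem~\ref{thm:deg}}
Fix $a,b\in\mathcal A$, and let $\psi(z)=r\rho_a(\mu_z)-r\rho_b(\mu_z)-2$. For disjoint $e,e'$, the functions
\[
\varphi(z)=\psi(z)_+^3\prod_{i\in e}\frac{a(z_i)}{\mu_z(a)}\prod_{j\in e'}\frac{b(z_j)}{\mu_z(b)}
\]
are nonnegative and regular. Partial derivatives taken through $\mu_z$ are $O(1/n)$. Sampling $2r$ indices with and without replacement differs by $O(1/n)$. So, up to $O(1/n)$, the averages of $\varphi$ and of $\partial_{\one_e-\one_{e'}}\varphi$ over $(e,e')$ are $\psi_+^3$ and $\psi_+^3(\psi+2)$.

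Lemma~\ref{lem:test}(c) now gives $\E\psi(Z)_+^4\to0$. By Lemma~\ref{lem:laplace}, $\liminf n^{-1}\E\|Z\|_2^2\ge2r^2$. Substitute this in \eqref{eq:split}.\qed

\subsection{Proof of Theorem~\ref{thm:net}}
Suppose that $n^{-1}\E\|Z\|_2^2\to\kappa<\infty$ along a subsequence. We show that $\kappa\ge\kappa_r$.

Fix $b>0$. Let $F_z$ and $f_z$ be the distribution function and density of $\mu_z*\mathcal N(0,b^2)$, and put $J_z(p)=f_z(F_z^{-1}(p))$. Then $0<J_z\le1/b$, and $\cV(J_z)\le n^{-1}\|z\|_2^2+b^2$. Pass to a further subsequence along which $\E J_Z$ converges weakly in $L^2[0,1]$ to some $\bar J\ge0$.

The functional $\cV$ is convex, because $1/(st)$ is convex on $(0,\infty)^2$. By Fatou's lemma it is lower semicontinuous in $L^2$, and hence weakly lower semicontinuous. Therefore
\begin{equation}\label{eq:Jbar}
\cV(\bar J)\le\kappa+b^2 .
\end{equation}

For $g\in C^2[0,1]$, define the regular functions $\Gamma_i(z)=\int g(F_z(z_i+bt))\phi(t)\,dt$. Differentiation gives $\partial_j\Gamma_i=O(1/n)$ for $j\ne i$, and
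\[
\frac1n\sum_i\partial_i\Gamma_i(z)=\int_\R g'(F_z)f_z^2+O(1/n)=\int_0^1g'J_z+O(1/n).
\]
If $i$ is uniform on $[n]$ and $t$ is standard normal, then $F_z(z_i+bt)$ is uniform. Jensen's inequality thus gives
\[
\frac1{|\cE|}\sum_e|(B\Gamma)_e|\le\E\Big|\sum_{k=1}^rg(U_k)\Big|+O(1/n).
\]
Apply Lemma~\ref{lem:test}(b) with $\varphi=(B\Gamma)_e$ and sum over $e$. By part (a),
\[
\sum_e\E[(B\Gamma)_eW_e]=\sum_i\E[\Gamma_iS_i]=o(\eps nN).
\]
Divide by $nN=r|\cE|$ and pass to the limit. We obtain
\begin{equation}\label{eq:dual}
\Big|\int_0^1g'\bar J\Big|\le\frac1r\E\Big|\sum_{k=1}^rg(U_k)\Big|\qquad\text{for all }g\in C^2[0,1].
\end{equation}

Hence $r^{-1}\sum_kg(u_k)\mapsto\int g'\bar J$ is a well-defined linear functional of norm at most one on a subspace of $L^1([0,1]^r)$. By the Hahn--Banach theorem it is represented by some $\ell$ with $|\ell|\le1$, which we may symmetrize. Taking $g=1$ shows that $\ell$ is a kernel. For every $g$,
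\[
\int g'\bar J=\E[\ell(U_1,\ldots,U_r)g(U_1)]=\int g'J_\ell ,
\]
so $\bar J=J_\ell$ almost everywhere. By \eqref{eq:Jbar}, $\kappa_r\le\kappa+b^2$. Let $b\downarrow0$ and use \eqref{eq:split}.\qed

\subsection{Proof of Proposition~\ref{prop:kappa}}
Let $J=J_\ell\ge0$ with $\cV(J)<\infty$, and let $s(u)=\E\,\ell(u,U_2,\ldots,U_r)=-J'(u)$. By symmetry, every integrable $g$ satisfies
\begin{equation}\label{eq:gs}
\int gs\le\frac1r\E\Big|\sum_{k=1}^rg(U_k)\Big|.
\end{equation}

\emph{Lower bound.} Let $J_0(p)=\phi(\Phi^{-1}(p))$ and take $g=\Phi^{-1}$. Since $J(p)\le\min(p,1-p)$, integration by parts has no boundary terms and gives $\int J/J_0\le\sqrt{2/(\pi r)}$. If $Q'=1/J$, two applications of Cauchy--Schwarz give
\[
\sqrt{\cV(J)}\ge\mathrm{Cov}\big(Q(U_1),\Phi^{-1}(U_1)\big)=\int\frac{J_0}J\ge\Big(\int\frac J{J_0}\Big)^{-1}\ge\sqrt{\pi r/2}.
\]

\emph{The case $r=2$.} For $p\le1/2$, take $g=\one_{(1-p,1]}-\one_{[0,p)}$ in \eqref{eq:gs}. This gives $J(p)+J(1-p)\le2p(1-p)$. The functional $\cV$ is convex, decreasing, and invariant under $p\mapsto1-p$. So $\cV(J)\ge\cV(p(1-p))=\pi^2/3$, the variance of the logistic law. The kernel $\mathrm{sign}(u_1+u_2-1)$ attains this value, which is below $3\pi/2$.

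\emph{Upper bound for $r\ge3$.} Let $k=r-1$ and $\ell=\mathrm{sign}(\sum_j\Phi^{-1}(u_j))$. Comparing derivatives shows that $\int_0^xe^{-u^2/2}du\ge x/(1+x^2/4)$ for $x\ge0$. Hence, for $t\ge0$,
\[
s(\Phi(t))=2\Phi(t/\sqrt k)-1\ge\sqrt{\frac2{\pi k}}\,\frac t{1+t^2/(4k)}.
\]
The density $u\phi(u)/\phi(t)$ on $(|t|,\infty)$ has second moment $t^2+2$. By symmetry and Jensen's inequality, for all real $t$,
\[
J(\Phi(t))\ge\sqrt{\frac2{\pi k}}\,\frac{\phi(t)}{1+(t^2+2)/(4k)} .
\]
With $\xi$ standard normal, it follows that
\[
\cV(J)\le\frac{\pi k}2\mathrm{Var}\Big(\xi+\frac{\xi^3/3+2\xi}{4k}\Big)=\frac\pi2\Big(k+\frac32+\frac{29}{48k}\Big)\le\frac\pi2(r+1).
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:trans}}
Fix $a\in\mathcal A$ and a sign, and let $\psi(z)=\pm r\rho_a(\mu_z)-1$. Put $\varphi_e(z)=\psi(z)_+^3\prod_{i\in e}a(z_i)/\mu_z(a)$. A multilinear function on a cube has its extreme values at vertices. Together with Hoeffding's inequality, this gives
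\[
\frac1{|\cE|}\E\Big|\sum_e\varphi_e(Z)W_e\Big|\le\frac{C_a}{|\cE|}\E\max_{A\subset[n]}\Big|\sum_{e\subset A}W_e\Big|\le\frac{C_a'}{\sqrt N}.
\]
Average Lemma~\ref{lem:test}(b) over $e$, as in the proof of Theorem~\ref{thm:deg}. The result is $\E\psi(Z)_+^4\le C_a''\lambda^{-1/2}+o(1)$, with $C_a''$ independent of $\lambda$. Also
\[
(r\rho_a-r\rho_b-2)_+\le(r\rho_a-1)_++(-r\rho_b-1)_+ .
\]
Given $\kappa<2r^2$, Lemma~\ref{lem:laplace} therefore forces $\liminf_n n^{-1}\E\|Z\|_2^2\ge\kappa$ for all large $\lambda$. For fixed $\lambda$, \eqref{eq:split} reads $\eps^2I^2(\bar R-1/I)=n^{-1}\E\|Z\|_2^2+o(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:test}}
(a) With $G$ and $\wh\beta$ held fixed, $\partial_{\beta_i}Z_j=\eps(\Sigma_{ij}-I\one\{i=j\})=o(\eps N)$ uniformly. Also $\E|\varpi'/\varpi|\le\pi/w=o(\eps N)$. Apply \eqref{eq:ibp} and the bound on $\|\nabla\varphi\|_1$.

(b) Write $\E_G$ for expectation given $(G,\beta)$, and let $h(G)=\E_G\varphi(Z)$. If $P,P'$ are $(\eps',\delta')$-close, splitting $f$ into its positive and negative parts gives
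\[
|P'(f)-P(f)|\le(e^{\eps'}-1)P(|f|)+2\delta'\|f\|_\infty .
\]
Suppose that the laws of $\wh\beta$ at $G$ and $G'$ are $(k\eps,o(\eps))$-close with $k\in\{1,2\}$, and that $u=d(G')-d(G)$ has $\|u\|_1\le2r$. Passing from $G$ to $G'$ changes the law of $\wh\beta$ and shifts $Z$ by $-\eps u$. The last display and Taylor's theorem give
\begin{equation}\label{eq:step}
\big|h(G')-h(G)+\eps\,\E_G\partial_u\varphi(Z)\big|\le k\eps\,\E_G|\varphi(Z)|+o(\eps).
\end{equation}
The same reasoning shows that $h(G)$, $\E_G|\varphi(Z)|$ and $\E_G\partial_u\varphi(Z)$ change by $O(\eps)$ between neighbors. Part (b) now follows from \eqref{eq:step} with $k=1$ and the identity
\[
\E[h(G)W_e\mid\beta]=v_e\,\E[h(G\cup e)-h(G\setminus e)\mid\beta].
\]

(c) We proceed in three steps.

\emph{Switching.} Fix $i\ne j$. Call an $(r-1)$-set $A\subset[n]\setminus\{i,j\}$ \emph{movable} if $A\cup j\in G$ and $A\cup i\notin G$. Let $K_{ij}$ be the number of movable sets. Form $G^{ij}$ by replacing $A\cup j$ with $A\cup i$ for a uniformly chosen movable $A$; if there is none, let $G^{ij}=G$. Given $\beta$, the count $K_{ij}$ is a sum of $N'$ independent indicators with means $v+O(w)$. So $\E[\,|K_{ij}-I|\mid\beta]=o(N)$ and $\Pp(K_{ij}=0\mid\beta)\le e^{-cN'}$.

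Fix $A$, and condition on $\beta$ and on all hyperedges except $A\cup i$ and $A\cup j$. Let $h_{st}$ be the value of $h$ when $(X_{A\cup i},X_{A\cup j})=(s,t)$, and let $\pi_{st}$ be the probability of this event. We have $h-h_{01}=O(\eps)$ and $p_{A\cup i}-p_{A\cup j}=O(w)$. So the conditional mean of $h\cdot(W_{A\cup i}-W_{A\cup j})$ is
\[
\pi_{10}(h_{10}-h_{01})+O(w\eps)=\pi_{01}(h_{10}-h_{01})+O(w\eps).
\]
Summing over $A$ gives
\[
\E[h(G)(S_i-S_j)]=\E[K_{ij}(h(G^{ij})-h(G))]+o(\eps N)=I\,\E[h(G^{ij})-h(G)]+o(\eps N).
\]
By part (a),
\begin{equation}\label{eq:switch}
\E[h(G^{ij})-h(G)]=o(\eps).
\end{equation}

\emph{Iteration.} Counting preimages shows that, for every hypergraph $F$,
\[
\Pp(G^{ij}=F\mid\beta)\ge\Pp(G=F\mid\beta)\,e^{\beta_j-\beta_i}\frac{K_{ji}(F)}{K_{ij}(F)+1}.
\]
At $F=G$, the last two factors tend to one in probability. So, given $\beta$, the laws of $G^{ij}$ and $G$ are within $o(1)$ in total variation.

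Write $e=\{i_1,\ldots,i_r\}$ and $e'=\{j_1,\ldots,j_r\}$. Put $G_0=G$ and $G_k=(G_{k-1})^{i_kj_k}$. Each $G_k$ has law within $o(1)$ of that of $G$, and each switch changes $h$ by $O(\eps)$. Hence \eqref{eq:switch} gives $\E[h(G_r)-h(G)]=o(\eps)$. Moreover, $d(G_r)=d(G)+\one_e-\one_{e'}$ with probability $1-o(1)$.

\emph{A shorter path between the degree sequences.} We claim that, with probability $1-o(1)$, some hypergraph with degrees $d(G)$ omits $e$. Suppose that $e=A\cup i\in G$. With probability $1-o(1)$, there is $j\notin e$ with $A\cup j\notin G$, and $K_{ij}\ge1$ for all $j\ne i$. Let $A'$ be movable for this pair $(i,j)$. Replacing $A\cup i$ and $A'\cup j$ by $A\cup j$ and $A'\cup i$ proves the claim. Likewise, with probability $1-o(1)$, some hypergraph with degrees $d(G_r)$ omits $e'$.

On these events, both $d(G)$ and $d(G_r)$ are one hyperedge away from
\[
d(G)+\one_e=d(G_r)+\one_{e'} .
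\]
Since $\wh\beta$ depends only on the degrees, its laws at $G$ and $G_r$ are $(2\eps,(1+e^\eps)\delta)$-close. Apply \eqref{eq:step} with $k=2$ and take expectations. The exceptional event contributes $o(\eps)$, since $h(G_r)-h(G)=O(\eps)$ always. Dividing by $\eps$ proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:laplace}}
First let $\mu$ be a fixed measure with finite variance, and suppose that $\rho_a(\mu)-\rho_b(\mu)\le2/r$ for all $a,b\in\mathcal A$. We show that its variance is at least $2r^2$. There are $c_\pm\ge0$ with $c_++c_-\le2/r$ and
\[
-c_-\mu(a)\le\mu(a')\le c_+\mu(a)\qquad(a\in\mathcal A).
\]
These inequalities survive convolution with a Gaussian of arbitrarily small variance, so we may assume that $\mu$ has a density. Let $m$ be its mean. By truncation and mollification, the inequalities extend to the functions $(t-m)_\pm$ and their squares.

Put $A=\mu((t-m)_+)=\mu((t-m)_-)$. The first two functions give $1\le(c_++c_-)A$, so $A\ge r/2$. Their squares give $2A\le c_\pm\,\mu((t-m)_\pm^2)$. The variance is therefore at least
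\[
2A\Big(\frac1{c_+}+\frac1{c_-}\Big)\ge\frac{8A}{c_++c_-}\ge2r^2 .
\]

Now choose $\kappa'\in(\kappa,2r^2)$. The probability measures with second moment at most $\kappa'$ form a weakly compact set. By the above, it is covered by the open sets $\{r\rho_a-r\rho_b>2\}$. For a finite subcover, $\sum_{(a,b)}(r\rho_a-r\rho_b-2)_+^4$ has a positive minimum on this set. By Markov's inequality, the random measure lies in the set with probability at least $1-\kappa/\kappa'$.\qed

\section{Proofs of results in Section~\ref{sec:local}}
\subsection{Proof of Theorem~\ref{thm:local}}
\emph{Privacy.} The degrees have $\ell_1$-sensitivity $r$, so the reports are $(\eps+\delta,0)$-private. As is well known, this implies $(\eps,\delta)$-privacy: $P(A)-e^\eps P'(A)\le(1-e^{-\delta})P(A)\le\delta$.

\emph{The noise.} Let $t=(\eps+\delta)/r$ and $\xi=S+Y$. Then $\mathrm{Var}(Y_i)=1/(2\sinh^2(t/2))\le2/t^2$ and $\Pp(|Y_i|>u)\le2e^{-tu}$. With Hoeffding's inequality for $S_i$, this gives $\E\xi_i^4\le CN^4\varrho^2$. It also gives $\|\xi\|_\infty\le\sqrt{N\log n}+2t^{-1}\log n$ with probability at least $1-4/n$.

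\emph{Coordinatewise bounds.} Put $\Delta=\wh\beta^\loc-\beta$. Let $\bar\Sigma=B^\top\mathrm{diag}(\bar v_e)B$ be the average Fisher information along the segment from $\beta$ to $\wh\beta^\loc$. Then $v\le\bar v_e\le1/4$ and $|\bar v_e-v_e|\le|(B\Delta)_e|$. Since the constraint is a box, optimality gives
\begin{equation}\label{eq:kkt}
\Delta_i(\bar\Sigma\Delta)_i\le\Delta_i\xi_i\qquad\text{for each }i .
\end{equation}
Summing over $i$ and using \eqref{eq:BB}, we get $\|\Delta\|_2\le\|\xi\|_2/(N'v)$. Next, $\bar\Sigma_{ii}\ge I$ and $0\le\bar\Sigma_{ij}\le N_2$ for $j\ne i$. So \eqref{eq:kkt} also gives
\[
I|\Delta_i|\le|\xi_i|+N_2\|\Delta\|_1\le|\xi_i|+C\|\xi\|_2/\sqrt n .
\]
The fourth-moment and $\ell_\infty$ bounds follow.

\emph{The leading constant.} Sum \eqref{eq:kkt} again and replace $\bar\Sigma$ by $\Sigma$:
\[
\Delta^\top\Sigma\Delta\le\langle\xi,\Delta\rangle+\sum_e|(B\Delta)_e|^3\le\tfrac12\xi^\top\Sigma^{-1}\xi+\tfrac12\Delta^\top\Sigma\Delta+r^2N\|\Delta\|_3^3 .
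\]
Since $\Sigma\succeq N'v\,\mathrm{Id}$ and $\E\xi\xi^\top=\Sigma+\mathrm{Var}(Y_1)\mathrm{Id}$, we obtain
\[
N'v\,\E\|\Delta\|_2^2\le n+\frac{2n}{t^2N'v}+CnN\varrho^{3/2}.
\]
Divide by $nN'v$.\qed

\section{Proofs of results in Section~\ref{sec:central}}
\subsection{Ingredients of the mechanism}\label{app:prelim}

\subsubsection*{The step kernel}
Take a kernel $\ell$ with $J_\ell\ge0$ and $\cV(J_\ell)<\kappa_r+\eta$. Average it over the cells of the grid. Then permute the $K$ intervals, in the same way in each coordinate, so that the one-dimensional marginal becomes nondecreasing. The function $J_K$ of the resulting kernel is concave, piecewise linear, and zero at $0$ and $1$. It is at least $J_\ell$ at the grid points.

Since $J_\ell$ is $1$-Lipschitz, $J_K\ge J_\ell-1/K$. By concavity, $J_K(p)\ge c\min(p,1-p)$ for some $c>0$ and all large $K$. As $\cV(\min(p,1-p))=2$, the reverse Fatou lemma gives $\limsup_K\cV(J_K)\le\cV(J_\ell)$. So $\ell^\circ$ exists.

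\subsubsection*{The noiseless score}
Let $s_1\le\dots\le s_n$ be the ordered entries of $B^\top\ell/N$, which are the same for all $\ell\in\cO$. They sum to zero. Put $j_k=n^{-1}\sum_{i>k}s_i$. By the rearrangement inequality,
\begin{equation}\label{eq:Omega}
\Omega(z):=\max_{\ell\in\cO}\frac{\langle\ell,Bz\rangle}N=\sum_{k=1}^ns_kz_{(k)}=\sum_{k=1}^{n-1}nj_k\,(z_{(k+1)}-z_{(k)}),
\end{equation}
where $z_{(1)}\le\dots\le z_{(n)}$ are the ordered entries of $z$. Each grid interval contains a fraction $1/K+O(1/n)$ of the nodes, so $j_k=J(k/n)+O(1/n)$. The sequence $j_k$ is concave with $j_0=j_n=0$. Hence, for large $n$,
\begin{equation}\label{eq:jk}
j_k\ge c\,k(n-k)/n^2,\qquad c=c(J)>0 .
\end{equation}
In particular $\Omega>0$ on $\one^\perp\setminus\{0\}$, and $\Lambda$ is finite.

\subsubsection*{The normalizer}
Draw $y$ from the density $e^{-H(x-By/N)-\Lambda(x)}$. Then draw $\ell\in\cO$ with probability proportional to $e^{\tau\langle\ell,x-By/N\rangle}$. Let $\nu_x$ be the law of $\ell$. The map $x\mapsto\nu_x$ commutes with permutations of the nodes, and
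\begin{equation}\label{eq:nu}
\partial_e\Lambda(x)=-\nu_x(\ell_e),\qquad\sum_e\nu_x(\ell_e)=0,\qquad\nu_{x+Bz}=\nu_x\quad(z\in\R^n).
\end{equation}
For the last identity, a component of $z$ in $\one^\perp$ only translates $y$, and $\langle\ell,B\one\rangle=0$.

Pr\'ekopa's theorem \cite{Prekopa} states that $x\mapsto\log\int e^{-F(x,y)}dy$ is concave when $F$ is jointly convex. So $\Lambda$ is concave. If $x$ is balanced, then $\nabla\Lambda(x)\in\eta\,\mathcal C$ by \eqref{eq:nu}. Concavity then gives $\Lambda(x')\le\Lambda(x)+\eta\|x'-x\|_*$ for all $x'$, that is,
\begin{equation}\label{eq:agree}
\Lambda^*(x)=\Lambda(x)\qquad\text{for balanced }x .
\end{equation}
By symmetry and \eqref{eq:nu}, $\nabla\Lambda(0)=0$, so $\Lambda\le\Lambda^*\le\Lambda(0)<\infty$. With respect to the seminorm $\|\cdot\|_*$, the function $\Lambda^*$ is $\eta$-Lipschitz, and $H$ is $1$-Lipschitz because $\cO\subset\mathcal C$. Note also that $|\langle\one,x\rangle|\le\|x\|_*\le\|x\|_1$.

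\subsubsection*{A stability bound}
For all $x,u\in\R^\cE$,
\begin{equation}\label{eq:stab}
\mathrm{TV}(\nu_{x+u},\nu_x)\le\nu_x\big(e^{3\tau|\langle\ell,u\rangle|}\big)-1 .
\end{equation}
To prove this, take expectations under the joint law of $(y,\ell)$ at $x$. Let $V=\langle\ell,u\rangle$ and $\bar V=\tau^{-1}\log\E[e^{\tau V}\mid y]$. The joint law at $x+u$ has relative density proportional to $e^{\psi}$, where $\psi=\tau V-(1+\tau)\bar V$. So the total variation distance is at most $\E|e^\psi-1|\le\E e^{|\psi|}-1$. By Jensen's inequality, $e^{\tau|\bar V|}\le\E[e^{\tau|V|}\mid y]$. Since $\tau\ge1$,
\[
\E e^{|\psi|}\le\E\big(\E[e^{\tau|V|}\mid y]\big)^3\le\E e^{3\tau|V|}.
\]

\subsubsection*{The map $\Psi$}
Put
\[
q=\tbinom r2,\qquad D=e^{6q/\eta},\qquad t_0=t_1/D,\qquad k_0=\lceil4(qLD+1)/t_0\rceil+r .
\]
Let $\omega(t)$ equal $1$ on $[0,1]$, $1-\log t/\log D$ on $[1,D]$, and $0$ on $[D,\infty)$. Then
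\begin{equation}\label{eq:omega}
|\omega(t)-\omega(t')|\max(t,t')\le2|t-t'|/\log D\qquad\text{if }|t-t'|\le1/2 .
\end{equation}
A \emph{mask} is a vector $\chi\in[0,1]^\cE$ such that $\chi_e$ depends only on $e\cap A$, for some set $A$ of at most $k_0$ nodes. For a pair of nodes $P$, let $x_P$ be $x$ with the entries $e\not\supset P$ set to zero. Define
\[
c_P(x)=\sup_{\chi\text{ a mask}}\|\chi\circ x_P\|_*,\qquad T(x)=\sum_P\big(c_P(x)-t_0/2\big)_+,
\]
and
\begin{equation}\label{eq:Psi}
\Psi(x)=x-\gamma\,(\one-w)\circ x,\qquad
\gamma=\omega\Big(\frac{T(x)}{qL}\Big),\qquad w_e=\prod_{P\subset e}\omega\Big(\frac{c_P(x)}{t_0}\Big).
\end{equation}
Call $P$ \emph{heavy} if $c_P(x)>t_0$. Only heavy pairs affect $w$. The sum of $c_P(x)$ over heavy pairs is at most $2T(x)$. So if $T(x)\le qLD+1$, there are at most $(k_0-r)/2$ heavy pairs, and they cover at most $k_0-r$ nodes.

\subsection{Proof of Theorem~\ref{thm:priv}}
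Fix the pilot, and let $G,G'$ differ in the hyperedge $e$. Since $\wt v_e\ge v$, the vectors $x=x(G)$ and $x'=x(G')$ differ only at $e$, by at most $\eps_1$. Steps 1 and 2 therefore cost $\eta\eps_1$ each.

We next show that, for small $\eps$,
\begin{equation}\label{eq:lip}
\|\Psi(x')-\Psi(x)\|_*\le(1+\eta)\eps_1 .
\end{equation}
Only the $q$ quantities $c_P$ with $P\subset e$ change, each by at most $\eps_1$. So $T$ changes by at most $q\eps_1$. Let $\gamma',w'$ denote the values at $x'$. If $\gamma=\gamma'=0$, then \eqref{eq:lip} is immediate. Otherwise both values of $T$ are at most $qLD+1$, and we write
\[
\Psi(x')-\Psi(x)=\big(\one-\gamma'(\one-w')\big)\circ(x'-x)+(\gamma-\gamma')(\one-w)\circ x+\gamma'(w'-w)\circ x .
\]
The first term has seminorm at most $\eps_1$. For the other two, change the factors of $w$ one pair at a time. The remaining factors always form a mask, so
\[
\|(\one-w)\circ x\|_*\le2T(x),\qquad
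\|(w'-w)\circ x\|_*\le\sum_{P\subset e}\Big|\omega\Big(\frac{c_P(x')}{t_0}\Big)-\omega\Big(\frac{c_P(x)}{t_0}\Big)\Big|\,c_P(x).
\]
By \eqref{eq:omega}, these two terms contribute at most $(4q+2q)\eps_1/\log D=\eta\eps_1$. This proves \eqref{eq:lip}.

We have $|k(G)-k(G')|\le1$, so $\log\theta$ and $\log(1-\theta)$ change by at most $\eta\eps_1$. The logarithm of \eqref{eq:density} thus changes by at most
\[
\eps_3=\eta\eps_1+(1+\eta)^2\eps_1 .
\]
By integration, so does the logarithm of the success probability.

It remains to treat failure. If $\Psi(x)$ and $\Psi(x')$ are both balanced, the failure probability is $1-\theta$ by \eqref{eq:agree}, and its logarithm changes by at most $\eta\eps_1$. Otherwise $k(G),k(G')\le1$, so the success probabilities $p,p'$ are at most $1/2$. In that case
\[
\Big|\log\frac{1-p}{1-p'}\Big|\le\Big|\log\frac p{p'}\Big|\le\eps_3 .
\]
So Step 3 is $(\eps_3,0)$-private. By composition, the total cost is $2\eta\eps_1+\eps_3\le(1+6\eta)\eps_1=\eps$.\qed

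\subsection{Proof of Theorem~\ref{thm:util}}
Fix $\beta\in\Theta_M$; all estimates below are uniform in $\beta$. Put
\[
x=x(G),\qquad y^*=\eps_1I(\beta-\wt\beta),\qquad x^0=x-By^*/N .
\]
We use two lemmas, which are proved afterwards.

\begin{lemma}\label{lem:typ}
Fix the tuning constants and assume \eqref{eq:strong}. On an event of probability $1-o(1)$, the following hold with deterministic error terms.
\begin{enumerate}
\item[(a)] $\|x^0\|_*=o(n)$.
\item[(b)] $\max_Pc_P(x)=o(1)$.
\item[(c)] $\max_e|\nu_x(\ell_e)|=o(1)$. Moreover, there are $\alpha_0,\ldots,\alpha_r\in[-1,1]$ such that $\nu_x(\ell_e\ell_f)=\alpha_{|e\cap f|}+o(1)$ uniformly in $e,f\in\cE$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:robust}
If $t_1$ is small enough in terms of $r,\eta,\tau,L$, then $k(G)\ge L/\eps_1$ on the event of Lemma~\ref{lem:typ}, for all large $n$.
\end{lemma}

On this event $\Psi(x)=x$, the point $x$ is balanced, and Step 3 succeeds with probability $\theta\ge\sigma(\eta L-1)$. Let $m^*$ be the average of the $y_i^*$. Since $\sum_e(By^*)_e/N=nm^*$, part (a) shows that $\wh m-m^*\to0$ in probability.

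Put $z=y^*-m^*\one-y\in\one^\perp$. Given success, $z$ has density proportional to $e^{-H(x^0+Bz/N)}$. By part (a),
\[
-o(n)\le H(x^0+Bz/N)-\Omega(z)\le\frac{n\log K}\tau+o(n).
\]
Let $\Pp_0$ be the law on $\one^\perp$ with density proportional to $e^{-\Omega}$. It follows that
\begin{equation}\label{eq:tilt}
\Pp(z\in\cdot\mid G,\wt\beta,\text{success})\le e^{n\log K/\tau+o(n)}\,\Pp_0(\cdot).
\end{equation}

\emph{The law $\Pp_0$.} On each region where the order of the coordinates is fixed, the spacings are linear coordinates for $\one^\perp$. So, by \eqref{eq:Omega}, the sorted vector $z^\uparrow$ under $\Pp_0$ is
\[
z^\uparrow=\sum_{k=1}^{n-1}\frac{\mathsf E_k}{nj_k}\,g^k,\qquad g^k_i=\one\{i>k\}-\frac{n-k}n,
\]
where the $\mathsf E_k$ are independent standard exponential variables. Let $\bar z=\E_0z^\uparrow$. Then
\[
\frac1n\|\bar z\|_2^2=\frac1{n^2}\sum_{k,l=1}^{n-1}\frac{\min(k,l)/n-kl/n^2}{j_kj_l}\longrightarrow\cV(J).
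\]
This is dominated convergence. Indeed, by \eqref{eq:jk}, the summand at $p=k/n\le p'=l/n$ is at most $C\{(1-p)^{-1}+(p')^{-1}\}$, which is integrable over $\{p\le p'\}$.

Let $f(z)=n^{-1}\|z^\uparrow-\bar z\|_1$. We have $\|g^k\|_1=2\|g^k\|_2^2=2k(n-k)/n$. By \eqref{eq:jk}, $f$ is $(C/n)$-Lipschitz in each $\mathsf E_k$, and
\[
(\E_0f)^2\le\frac1n\E_0\|z^\uparrow-\bar z\|_2^2\le C\sum_{k=1}^{n-1}\frac1{k(n-k)}\to0 .
\]
The increments of the Doob martingale of $f$ are bounded by $C(1+\mathsf E_k)/n$. Bernstein's bound for martingales with sub-exponential increments gives $c_0=c_0(J)>0$ such that, for each fixed $t\in(0,1]$ and all large $n$,
\begin{equation}\label{eq:conc}
\Pp_0(f>t)\le e^{-c_0t^2n}.
\end{equation}

\emph{Choice of the constants.} By Theorem~\ref{thm:local} and \eqref{eq:strong}, $\E(y_i^*)^4\le C_\eta$, where $C_\eta$ depends only on $r,M,\eta$. Choose $R$, and then $\tau$ and $L$, so that
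\[
4C_\eta/R^2\le\eta,\qquad\frac{\log K}\tau<c_0(\eta/R)^2,\qquad4R^2\{1-\sigma(\eta L-1)\}\le\eta .
\]
Finally, choose $t_1$ by Lemma~\ref{lem:robust}. By \eqref{eq:tilt} and \eqref{eq:conc}, the probability that Step 3 succeeds with $f(z)>\eta/R$ tends to zero.

Treating the cases $|y_i^*|\le R$ and $|y_i^*|>R$ separately, we always have
\[
\frac{(\eps_1I)^2}n\|\wh\beta^\net-\beta\|_2^2\le\frac1n\sum_i\min\{(z_i+m^*-\wh m)^2,4R^2\}+\frac4{nR^2}\sum_i(y_i^*)^4 .
\]
The last term has mean at most $\eta$. Failure of Step 3 and the exceptional events contribute at most $\eta+o(1)$ to the mean of the first term. Otherwise, since $t\mapsto\min(t^2,4R^2)$ is $4R$-Lipschitz, the first term is at most
\[
n^{-1}\|\bar z\|_2^2+4R\{f(z)+|\wh m-m^*|\}\le\kappa_r+5\eta+o(1).
\]
Adding these bounds and recalling that $\eps=(1+6\eta)\eps_1$ proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:typ}}
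Write $x^0=b+\xi$, where $\xi_e=\eps_1(v/\wt v_e)W_e$. The vector $b$ is a function of the pilot, and Taylor's theorem gives $|b_e|\le C\eps_1\|\wt\beta-\beta\|_\infty^2$. By Theorem~\ref{thm:local} and \eqref{eq:strong}, with probability $1-o(1)$,
\begin{equation}\label{eq:bias}
\|y^*\|_\infty=O(\log n),\qquad N\|b\|_\infty=O\Big(\frac{\log^2n}{\eps N}\Big)=o(1).
\end{equation}

The pilot depends on $G$, but privacy limits this dependence. By Bayes' rule, conditioning on the pilot and on all other hyperedges changes the log-odds of $X_e$ by at most $\eta\eps_1$. So the conditional mean of $\xi_e$ is at most $\eps_1^2/4$ in absolute value. Reveal the hyperedges of a set $F\subset\cE$ one at a time and apply Hoeffding's lemma. For $g\in[-1,1]^\cE$ and $\lambda\ge1$, this gives
\begin{equation}\label{eq:mgf}
\E\big[e^{\lambda\langle g,\xi\circ\one_F\rangle}\,\big|\,\wt\beta,(X_e)_{e\notin F}\big]\le e^{\lambda^2\eps_1^2|F|}.
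\end{equation}
Put $\varsigma=\eps_1\sqrt N$, so that $\varsigma\sqrt{\log n}\to0$. Note that $\eta\|\cdot\|_*$ is bounded by the maximum of at most $2K^n+2$ linear forms with coefficients in $[-1,1]$.

(a) Use \eqref{eq:mgf} with $F=\cE$ and $\lambda=1/\varsigma$. A union bound gives $\|\xi\|_*=O(n\varsigma)$ with probability $1-o(1)$. Also $\|b\|_1=o(n)$ by \eqref{eq:bias}.

(b) By \eqref{eq:bias} and $N_2/N=O(1/n)$, we have $\|(By^*/N+b)_P\|_1=o(1)$. A mask is a combination, with coefficients in $[0,1]$, of at most $2^{k_0}$ indicators $\one\{e\cap A=A'\}$. Use \eqref{eq:mgf} with $F=\{e\supset P:e\cap A=A'\}$ and $\lambda=n/\varsigma$. Its right side is $e^{O(n)}$, and there are polynomially many triples $(P,A,A')$. So $\max_Pc_P(\xi)=O(\varsigma)$ with probability $1-o(1)$.

(c) For a nonempty set $A$ of at most $4r$ nodes, let $F_A$ be the set of hyperedges that meet $A$. Then $|F_A|\le4rN$. Let $x^A$ be $x^0$ with the entries in $F_A$ set to zero. It depends only on the pilot and on the hyperedges outside $F_A$. So \eqref{eq:mgf} with $\lambda=\sqrt{\log n}/\varsigma$ gives
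\[
\E\,\nu_{x^A}\big(e^{\lambda|\langle\ell,\xi\circ\one_{F_A}\rangle|}\big)\le2n^{4r}.
\]
There are at most $n^{4r}$ sets $A$. By Markov's inequality, with probability $1-o(1)$ the inner integral is at most $n^{9r}$ for all of them. Jensen's inequality then gives
\[
\nu_{x^A}\big(e^{3\tau|\langle\ell,\xi\circ\one_{F_A}\rangle|}\big)\le n^{27r\tau/\lambda}=1+o(1).
\]
Also $\|b\circ\one_{F_A}\|_1=o(1)$ by \eqref{eq:bias}, and $\nu_x=\nu_{x^0}$ by \eqref{eq:nu}. Hence \eqref{eq:stab} yields
\[
\max_A\mathrm{TV}(\nu_x,\nu_{x^A})=o(1).
\]

Every permutation of $A$ fixes $x^A$, and therefore preserves $\nu_{x^A}$. If $|e\cap f|=|e'\cap f'|$, some permutation of $A=e\cup f\cup e'\cup f'$ maps $(e,f)$ to $(e',f')$. So $\nu_x(\ell_e\ell_f)=\nu_x(\ell_{e'}\ell_{f'})+o(1)$. In the same way, all the means $\nu_x(\ell_e)$ are within $o(1)$ of each other. They sum to zero, so each is $o(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:robust}}
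Let $G'$ be within distance $L/\eps_1$ of $G$. Then $x'=x(G')=x+u$ with $\|u\|_1\le L$. We must show that $\Psi(x')$ is balanced.

By Lemma~\ref{lem:typ}(b), $c_P(x')\le t_0/2+\|u_P\|_1$, so $T(x')\le qL$. Thus $\Psi(x')=w\circ x'$, where $w$ is computed at $x'$ and is a mask with at most $k_0$ heavy pairs. Changing its factors one at a time gives
\begin{equation}\label{eq:small}
\|(\one-w)\circ x\|_*\le k_0\max_Pc_P(x)=o(1).
\end{equation}

For $g\in\R^\cE$ and $A\subset[n]$, write $g[A]=\sum_{e\supset A}g_e$. If $2\le|A|\le r$, pick a pair $P\subset A$. The indicator of $\{e\supset A\}$, multiplied by any selection of the factors of $w$, is a mask. Hence
\[
|(w\circ u)[A]|\le|(w\circ x')[A]|+|(w\circ x)[A]|\le\omega\Big(\frac{c_P(x')}{t_0}\Big)c_P(x')+c_P(x)\le t_1+o(1).
\]

Now remove the component in the range of $B$. Let $z=(B^\top B)^{-1}B^\top(w\circ u)$ and $g=w\circ u-Bz$. By \eqref{eq:BB},
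\[
(B^\top B)^{-1}=\frac1{N'}\Big(\mathrm{Id}-\frac{N_2}{rN}\one\one^\top\Big),\qquad\text{so}\qquad\|z\|_1\le\frac{2rL}{N'} .
\]
Thus $\|Bz\|_1\le2r^2L$, and $|(Bz)[A]|\le N_2\|z\|_1=o(1)$ when $|A|\ge2$. Since $B^\top g=0$, for large $n$ we have
\[
\|g\|_1\le3r^2L,\qquad g[A]=0\ \text{ if }|A|\le1,\qquad|g[A]|\le2t_1\ \text{ if }|A|\ge2 .
\]

By binomial inversion, $\alpha_k=\sum_{j\le k}\alpha_j'\binom kj$ with $|\alpha_j'|\le2^j$. Also $\sum_{|A|=j}|g[A]|\le\binom rj\|g\|_1$. Lemma~\ref{lem:typ}(c) therefore gives
\[
\nu_x(\langle\ell,g\rangle^2)=\sum_{j=0}^r\alpha_j'\sum_{|A|=j}g[A]^2+o(1)\le6\cdot3^rr^2Lt_1+o(1).
\]
As $|\langle\ell,g\rangle|\le3r^2L$, it follows that
\[
\nu_x\big(e^{3\tau|\langle\ell,g\rangle|}\big)-1\le3\tau e^{9\tau r^2L}\big(6\cdot3^rr^2Lt_1\big)^{1/2}+o(1)\le\eta/4+o(1),
\]
provided that $t_1$ is small enough in terms of $r,\eta,\tau,L$.

Finally, $\Psi(x')=x+g-(\one-w)\circ x+Bz$. By \eqref{eq:nu}, \eqref{eq:stab} and \eqref{eq:small}, we get $\mathrm{TV}(\nu_{\Psi(x')},\nu_x)\le\eta/4+o(1)$. Together with Lemma~\ref{lem:typ}(c), this gives
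\[
\|\nabla\Lambda(\Psi(x'))\|_\infty\le\eta/2+o(1)\le\eta .
\]
All the error terms are uniform in $G'$, so the lemma follows.\qed

\end{document}
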